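\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The Critical Markovian Switching Rate for Event-triggered Pinning of Coupled Dissipative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the Markovian switching of couplings and pinned nodes must be to pin a network globally to a possibly chaotic trajectory. The network is dissipative, the node map is Lipschitz and mildly regular along the target, and the target is a typical orbit of an ergodic measure. Stability means that the largest error over any bounded set of initial states vanishes in mean square. For arbitrary digraphs and inner coupling, with a nonzero transverse Lyapunov exponent, it is proved that the continuously updated network is stable if and only if this exponent is negative and a deterministic steering condition holds. For undirected graphs with identity inner coupling, whose average satisfies the usual QUAD condition, this yields a finite critical switching rate. The network is stable above it and unstable below it, and the node dynamics enter it only through the largest Lyapunov exponent of the target. Above the critical rate, three Zeno-free event-triggering rules give almost sure exponential convergence. One is decentralized and needs no tuning. The other two are centralized: one has an inter-event time bound that does not shrink as the switching accelerates, and one has exactly the same critical rate. Two examples are worked out.
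\end{abstract}

\section{Introduction}
Pinning control drives a network to a trajectory of the uncoupled system by applying feedback to a few nodes \cite{Chen07}. If links and controllers switch, no single configuration needs to be able to do this. By the fast switching principle \cite{Belykh,Stilwell}, it is enough that the average network is stable and the switching is sufficiently fast.

For Markovian switching of both couplings and pinned nodes, this principle was studied in \cite{Han14}. Event-triggered updating was introduced into such networks in \cite{Lu15}, where a stable subsystem is required. Han, Lu and Chen \cite{Han16} combined the two ideas, so that all subsystems may be unstable. Their lower bound on the switching rate is a sufficient condition built from Lipschitz and QUAD constants, and Zeno behavior is excluded only under extra hypotheses. This leaves open which switching rates actually stabilize a given nonlinear network, and whether event triggering calls for faster switching than continuous updating.

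It is not even clear that the first answer is a threshold. Stability of randomly switched linear systems can depend on the rate non-monotonically \cite{Lawley}, and oscillators coupled through part of their state can synchronize in bounded windows of rates \cite{Jeter}. For periodic linear problems with symmetric diffusion, the principal eigenvalue is monotone in the frequency \cite{LLPZ,LLS}. For cooperative linear systems with Markovian switching, \cite{MSS} gave expansions in the slow and fast limits, and showed that asymmetry can destroy monotonicity. For nonlinear networks, criteria based on Lyapunov exponents \cite{Pecora,LAJ} are local, whereas the question in \cite{Han16} is global.

In this paper, both questions are answered for dissipative networks and almost every target, under Assumptions 1 and 2 and in the uniform sense of Definition~\ref{def-stable}. First, for general digraphs and inner coupling, we characterize global stability whenever the transverse exponent is nonzero. Then, for undirected graphs with identity inner coupling and under the hypothesis of \cite{Han16} on the average network, we prove that there is a critical rate $\nu_c$. Either $\nu_c=0$, or it is the unique solution of
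\[
\lambda(\nu_c)=\chi .
\]
Here $\chi$ is the largest Lyapunov exponent of the target, and $\lambda(\nu)$ is the decay rate of the linear pinned network without node dynamics. Lipschitz and QUAD constants do not appear. Zeno-free event triggering works at every rate above $\nu_c$.

The idea that local contraction and accessibility together give global convergence comes from random dynamical systems \cite{FGS,Newman}. The closest result is that of Bena\"im and Strickler \cite{BS}, for random switching among vector fields with a common zero. Here the target may be chaotic, so the size of the contracting neighborhood varies along it without a uniform lower bound. Also, the closed loop has memory and may depend discontinuously on its initial state. We therefore argue path by path, for all admissible measurement errors at once.

Sec.~\ref{sec-pre} gives the model and three lemmas. Sec.~\ref{sec-main} contains the triggering rules and the main theorems. Two examples follow in Sec.~\ref{sec-ex}, and Sec.~\ref{sec-con} concludes.

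{\em Notations}: $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $A^s=(A+A^\top)/2$, $I_m$ is the identity of order $m$, and $\otimes$ is the Kronecker product. We write a.s.\ for almost surely.

\section{Preliminaries}\label{sec-pre}
We study the model of \cite{Han16} with autonomous nodes. For $i=1,\ldots,m$ and $t_k^i\le t<t_{k+1}^i$,
\begin{align}\nonumber
\dot x_i(t)={}&f(x_i(t))-c\sum_{j=1}^mL_{ij}(\sigma_t)\Gamma\big[x_j(t^j_{k_j(t)})-x_i(t_k^i)\big]\\
&-c\epsilon D_i(\sigma_t)\Gamma\big[x_i(t_k^i)-s(t_k^i)\big].\label{cds}
\end{align}
Here $x_i\in\R^n$, $c,\epsilon>0$, $\Gamma\in\R^{n\times n}$, $t_0^i=0$, and $t^j_{k_j(t)}$ is the last event time of node $j$ up to $t$. In mode $q\in\{1,\ldots,N\}$, $L(q)$ is the Laplacian of a digraph with nonnegative weights, and $D(q)={\rm diag}(D_i(q))$, $D_i(q)\in\{0,1\}$, marks the pinned nodes.

The Markov chain $\sigma_t$ has generator $\nu Q$. The matrix $Q$ is fixed and irreducible, with invariant distribution $\pi$, and $\nu>0$ is the {\em switching rate}. We take the chain stationary; any other initial distribution has a bounded density with respect to $\pi$.

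The target solves $\dot s=f(s)$. Its initial value is independent of the chain and is drawn from an ergodic invariant probability measure $\mu$ with compact support $K$. This covers equilibria, periodic orbits and typical orbits of chaotic attractors. Probabilities refer to the pair $(s,\sigma)$, which we extend to all $t\in\R$.

Put $B(q)=c(L(q)+\epsilon D(q))$ and $\bar B=\sum_q\pi_qB(q)$. Let $z$ stack the errors $z_i=x_i-s$, and let $F(z,s)$ stack the vectors $f(s+z_i)-f(s)$. Then (\ref{cds}) reads
\begin{equation}\label{err}
\dot z=F(z,s(t))-(B(\sigma_t)\otimes\Gamma)z+e(t),
\end{equation}
with the measurement error
\begin{align}\nonumber
e_i(t)={}&c\sum_jL_{ij}(\sigma_t)\Gamma\big[x_j(t)-x_j(t^j_{k_j(t)})\big]\\
&+c\epsilon D_i(\sigma_t)\Gamma\big[z_i(t)-z_i(t^i_{k_i(t)})\big].\label{meas}
\end{align}
{\em Continuous updating} is the case $e=0$. The following two assumptions are in force throughout.

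{\bf Assumption 1:} $f$ is globally Lipschitz with constant $L_f$. There are $a\in(0,1]$ and a $\mu$-integrable function $H\ge0$ such that, for $\mu$-almost every $y$, the Jacobian $J(y)$ of $f$ exists and, for all $u,v\in\R^n$,
\begin{multline*}
\|f(u)-f(v)-J(y)(u-v)\|\\
\le H(y)\max\{\|u-y\|,\|v-y\|\}^a\|u-v\|.
\end{multline*}

For Lipschitz $f$, this holds if $f$ is $C^{1+a}$ near $K$. It also holds if $f$ is piecewise affine with break set $\Sigma$ and ${\rm dist}(y,\Sigma)^{-a}$ is $\mu$-integrable.

{\bf Assumption 2:} There are a norm $|\cdot|$ on $\R^{mn}$ and $a_1,a_2>0$ such that, for every switching signal, every target in $K$ and every input $e$, solutions of (\ref{err}) satisfy $\frac{d}{dt}|z|\le a_1-a_2|z|+|e|$ almost everywhere.

This is the dissipativity of the network. Suppose that
\[
(u-y)^\top(f(u)-f(y))\le a_1\|u-y\|-a_2\|u-y\|^2
\]
for $u\in\R^n$ and $y\in K$. An example is $f(x)=-x+g(x)$ with bounded $g$, as for the neural node in \cite{Han16}. If $\Gamma=I_n$, then Assumption 2 holds for all digraphs with $|z|=\max_i\|z_i\|$, because the coupling cannot increase the largest error.

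A {\em $(\theta,\delta,\gamma)$-solution}, where $\theta,\delta\ge0$ and $\gamma>0$, is a solution of (\ref{err}) with any measurable input satisfying
\begin{equation}\label{tol}
\|e(t)\|\le\theta\|z(t)\|+\delta e^{-\gamma t}.
\end{equation}
Let $Z_R(t)$ be the supremum of $\|z(t)\|$ over all such solutions with $\|z(0)\|\le R$, and write $Z_R^0(t)$ for the case $\theta=\delta=0$. These suprema are measurable. Indeed, $e$ is the right side of (\ref{tol}) times a control of norm at most one, and a countable dense set of controls and initial states suffices.

Fix $\theta_0\in(0,1]$ so small that $\|e\|\le\theta_0\|z\|+d$ implies $|e|\le a_2|z|/2+{\rm const}\cdot d$. By Assumption 2, solutions with $\|e\|\le\theta_0\|z\|+1$ have a common ultimate bound $R_0$. For $\theta\le\theta_0$, the function $Z_R(t)$ is bounded by a deterministic constant, and $Z_R(t)\le R_0$ after a deterministic time.

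\begin{definition}\label{def-stable}
The network is stable at rate $\nu$ if $\E[Z_R^0(t)^2]\to0$ as $t\to\infty$, for every $R>0$.
\end{definition}
This is the mean square stability of \cite{Han16} for continuous updating, with the worst initial state in a ball taken inside the expectation.

\begin{definition}
The network is steerable if, for all $R,r,p>0$, there are $\ell>0$ and $K'\subset K$ with $\mu(K')>1-p$ such that, for each $s(0)\in K'$, some piecewise constant switching signal on $[0,\ell]$ gives $Z_R^0(\ell)<r$.
\end{definition}
Steerability involves neither $Q$ nor $\nu$.

Let $\Phi(t,\tau)$ be the transition matrix of
\[
\dot v=\big[I_m\otimes J(s(t))-B(\sigma_t)\otimes\Gamma\big]v .
\]
Put $b=\max_q\|B(q)\otimes\Gamma\|$ and $M=L_f+b+1$, so that $\big|\ln\|\Phi(t,\tau)\|\big|\le M|t-\tau|$.

Call $T>0$ {\em admissible} if the time-$T$ map of the node flow is ergodic for $\mu$. All but countably many $T$ are admissible \cite{PS}. Since the chain is mixing, the shift of $(s,\sigma)$ by an admissible $T$ is ergodic for every $\nu$ \cite{Walters}. The subadditive ergodic theorem gives the {\em transverse exponent}
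\[
\Lambda(\nu)=\lim_{t\to\infty}\frac{\E\ln\|\Phi(t,0)\|}{t}
\stackrel{\rm a.s.}{=}\lim_{t\to\infty}\frac{\ln\|\Phi(t,0)\|}{t}.
\]

\begin{lemma}\label{lem-gron}
Let $z$ solve (\ref{err}) on $[0,\ell]$ with $\|e\|\le\theta\|z\|+d$ and $\theta\le1$. Put $Y=\|z(0)\|+d$. Then $\|z(t)\|+d\le e^{M\ell}Y$ and
\begin{equation}\label{duh}
\|z(\ell)-\Phi(\ell,0)z(0)\|\le e^{M\ell}\!\int_0^\ell\!\big(H(s)\|z\|^{1+a}+\|e\|\big)dt .
\end{equation}
Let $z'$ solve (\ref{err}) with the same target and initial value, with $e=0$, and with $B(\sigma_t)$ replaced by a convex combination $B'(t)$ of the matrices $B(q)$. If $S(t)=\int_0^t(B(\sigma_u)-B'(u))\otimes\Gamma\,du$ has norm at most $\zeta$ on $[0,\ell]$, then
\begin{equation}\label{comp}
\|z(\ell)-z'(\ell)\|\le C_\ell\big[(\theta+\zeta)Y+d\big],
\end{equation}
where $C_\ell$ depends only on $\ell$ and $M$.
\end{lemma}
\begin{proof}
The first bound follows from $\|\dot z\|\le M(\|z\|+d)$. Variation of constants and Assumption 1 give (\ref{duh}). An integration by parts gives
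\begin{align*}
z(t)-z'(t)={}&\int_0^t\big[F(z,s)-F(z',s)\big]du\\
&-\int_0^t(B'\otimes\Gamma)(z-z')\,du\\
&+\int_0^t(e+S\dot z)\,du-S(t)z(t),
\end{align*}
and (\ref{comp}) follows from Gronwall's inequality.
\end{proof}

Recall that $f\in{\rm QUAD}(G,\alpha\Gamma,\beta)$, with $G$ positive definite and $\beta>0$, means that for all $u,v$,
\begin{multline*}
(u-v)^\top G\big[f(u)-f(v)-\alpha\Gamma(u-v)\big]\\
\le-\beta(u-v)^\top G(u-v).
\end{multline*}
The hypothesis of \cite{Han16} on the average network is
\begin{equation}\label{avg}
\begin{gathered}
f\in{\rm QUAD}(G,\alpha\Gamma,\beta),\\
\{P(\alpha I_m-\bar B)\otimes G\Gamma\}^s\ \text{is negative semi-definite},
\end{gathered}
\end{equation}
where we take $P$ positive definite and diagonal, as in \cite{Han14}.

\begin{lemma}\label{lem-steer}
The network is steerable if it is stable at some rate, or if (\ref{avg}) holds.
\end{lemma}
\begin{proof}
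In the first case, $\Prob\{Z_R^0(\ell)<r\}>1-p$ for large $\ell$. Let $K'$ be the set of $s(0)$ for which this event has positive conditional probability.

In the second case, $V=z^\top(P\otimes G)z$ satisfies $\dot V\le-2\beta V$ along the average network. So for large $\ell$ that network maps the ball of radius $R$ into the ball of radius $r/2$, for every target. A periodic signal that spends the fraction $\pi_q$ of a short period in mode $q$ makes $\zeta$ in (\ref{comp}) arbitrarily small.
\end{proof}

The last lemma is a finite-horizon counterpart of the frequency monotonicity in \cite{LLPZ,LLS}. The pairing of a forward and an adjoint solution is taken from those papers. The hyperbolic-cosine action is familiar from large deviations of jump processes \cite{Maes}.

\begin{lemma}\label{lem-mono}
Let $A(t)$, $0\le t\le\tau$, be piecewise constant and symmetric, with nonnegative off-diagonal entries. Let $\nu\dot X=A(t)X$, $X(0)=I_m$, and $h(\nu)=\nu\ln\|X(\tau)\|$. Then $h$ is nonincreasing, and it is convex as a function of $\nu^2$. As $\nu\to\infty$, it tends to the largest eigenvalue of $\int_0^\tau A\,dt$.
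\end{lemma}
\begin{proof}
The limit follows from $X(\tau)=I_m+\nu^{-1}\int_0^\tau A\,dt+O(\nu^{-2})$. For the other claims we may assume, by approximation, that all off-diagonal entries are positive. Define
\[
\varphi(y)=\min_{x\in\R}(\cosh x+xy)=\sqrt{1+y^2}-y\,{\rm arsinh}\,y .
\]
Consider pairs of a Lipschitz path $\rho(t)$ of positive probability vectors and a bounded antisymmetric matrix function $y(t)$ such that
\[
\dot\rho_i=2\sum_jw_{ij}y_{ij},\qquad w_{ij}=A_{ij}\sqrt{\rho_i\rho_j}.
\]
This class does not depend on $\nu$. We claim that
\begin{equation}\label{var}
h(\nu)=\max_{(\rho,y)}\int_0^\tau\sum_{i,j}w_{ij}\,\varphi(\nu y_{ij})\,dt .
\end{equation}

Given a pair, let $u(t)=X(t)u(0)$ with $u_i(0)=\sqrt{\rho_i(0)}$, and put $\psi_i=\ln(u_i/\sqrt{\rho_i})$. By symmetry of $w$ and antisymmetry of $y$,
\begin{multline*}
\nu\frac{d}{dt}\sum_i\rho_i\psi_i\\
=\sum_{i,j}w_{ij}\big[\cosh(\psi_i-\psi_j)+\nu y_{ij}(\psi_i-\psi_j)\big].
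\end{multline*}
This is at least the integrand in (\ref{var}), the diagonal terms being equal. The sum $\sum_i\rho_i\psi_i$ vanishes at $t=0$. At $t=\tau$ it is at most $\ln\|u(\tau)\|\le\ln\|X(\tau)\|$, by Jensen's inequality. So the integral in (\ref{var}) is at most $h(\nu)$.

For equality, let $u(0)$ be the positive unit Perron vector of $X(\tau)^\top X(\tau)$. Let $-\nu\dot v=Av$ with $v(\tau)=u(\tau)/\|u(\tau)\|^2$. Then $v(t)$ is positive, $v(0)=u(0)$, and $\rho_i=u_iv_i$ is a probability vector. Moreover,
\[
\nu\dot\rho_i=\sum_jA_{ij}(v_iu_j-u_iv_j)=2\sum_jw_{ij}\sinh(\psi_j-\psi_i).
\]
Take $\nu y_{ij}=\sinh(\psi_j-\psi_i)$. Then $x=\psi_i-\psi_j$ attains the minimum in $\varphi(\nu y_{ij})$, and $\psi_i(\tau)=\ln\|X(\tau)\|$ for all $i$. This proves (\ref{var}).

Finally, $\varphi$ is even, and $\frac{d}{dx}\varphi(\sqrt x)=-{\rm arsinh}(\sqrt x)/(2\sqrt x)$ is negative and increasing. So each integral in (\ref{var}) is nonincreasing and convex in $\nu^2$, and so is their maximum.
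\end{proof}

\section{Stability of event-triggered algorithms}\label{sec-main}
We consider three rules. The first uses a decaying threshold, as in \cite{Seyboth}. With $\hat D_i=\max_qD_i(q)$, set
\begin{multline}\label{ruleA}
t_{k+1}^i=\inf\big\{t>t_k^i:\ \|x_i(t)-x_i(t_k^i)\|\\
+\hat D_i\|s(t)-s(t_k^i)\|\ge\delta_0e^{-\gamma t}\big\}.
\end{multline}
No node monitors its neighbors or the mode to evaluate this rule, and a node that is never pinned does not use the target. The other two rules are centralized and of the type in \cite{Tabuada}. All nodes update at the common times
\begin{equation}\label{ruleB}
t_{k+1}=\inf\big\{t>t_k:\|z(t)-z(t_k)\|>\kappa\|z(t)\|\big\},
\end{equation}
or at the common times
\begin{multline}\label{ruleC}
t_{k+1}=\inf\big\{t>t_k:\|z(t)-z(t_k)\|\\
>\kappa\min\{\|z(t)\|,\|z(t)\|^2\}\big\}.
\end{multline}
All three enforce a bound of the form (\ref{tol}). We first treat every solution with such a bound, and return to the rules in Proposition~\ref{prop}. For an admissible $T$, write
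\[
\Phi_k=\Phi((k+1)T,kT),\qquad H_k=\int_{kT}^{(k+1)T}H(s(t))\,dt .
\]

\begin{theorem}\label{thm1}
Suppose Assumptions 1 and 2 hold, the network is steerable, and $\Lambda(\nu)<0$. Then there is $\theta_*\in(0,\theta_0]$ such that, for all $\theta\le\theta_*$, $\delta\ge0$ and $\gamma,R>0$,
\[
\limsup_{t\to\infty}\frac{\ln Z_R(t)}{t}<0\ \ \text{a.s.},\qquad\lim_{t\to\infty}\E[Z_R(t)^2]=0 .
\]
The number $\theta_*$ depends on $\nu$ only through the choice of an admissible $T$ with $\E\ln\|\Phi(T,0)\|\le-2$.
\end{theorem}
\begin{proof}
Such a $T$ exists because $\Lambda(\nu)<0$. We construct an event in the future that traps small errors, and an event in the past that makes all errors small.

{\em Step 1: trapping.} Put $d_k=\delta e^{-\gamma kT}$, $Y_k=\|z(kT)\|+d_k$ and $C=(1+T)e^{3MT}+1$. By Lemma~\ref{lem-gron},
\[
Y_{k+1}\le\|\Phi_k\|Y_k+C\big(H_kY_k^{1+a}+\theta Y_k+d_k\big).
\]
Choose $r>0$ and $\theta_1\in(0,\theta_0]$ with $Ce^{MT}(r^a\E H_0+\theta_1)\le1$, and let
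\[
g_k=\|\Phi_k\|+C(r^aH_k+\theta_1).
\]
Since $\|\Phi_k\|\ge e^{-MT}$, we have $\ln g_k\ge-MT$ and $\E\ln g_k\le-1$. For $\theta\le\theta_1$,
\begin{equation}\label{rec}
Y_k\le r\quad\Longrightarrow\quad Y_{k+1}\le g_kY_k+Cd_k .
\end{equation}
Define
\[
\Pi_j=\prod_{i=0}^{j-1}g_i,\qquad W_j=C\sum_{i=0}^{j-1}e^{-\gamma iT}\frac{\Pi_j}{\Pi_{i+1}} .
\]
By Birkhoff's theorem, a.s.\ $\ln(\Pi_j/\Pi_i)=(j-i)\E\ln g_0+o(j)$ uniformly in $i\le j$. Hence $\Pi_j$ and $W_j$ decay exponentially a.s.

Let $\mathcal F_0$ be the event that $\Pi_j\le1$ for all $j$. By the maximal ergodic theorem \cite{Walters}, the integral of $\ln g_0$ over the complement of $\mathcal F_0$ is nonnegative. Therefore
\[
-1\ge\E[\mathbf 1_{\mathcal F_0}\ln g_0]\ge-MT\,\Prob(\mathcal F_0).
\]
Put $p=1/(2MT)$. For a large constant $w$, the event $\mathcal F=\mathcal F_0\cap\{\sup_jW_j\le w\}$ has probability greater than $p$.

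Suppose that the realization shifted by $kT$ lies in $\mathcal F$, and that
\begin{equation}\label{entry}
Y_k\le r/2,\qquad d_kw\le r/2 .
\end{equation}
Induction with (\ref{rec}) gives, for all $j\ge0$,
\begin{equation}\label{trap}
Y_{k+j}\le\tfrac r2\,\Pi_j^{(k)}+d_kW_j^{(k)}\le r,
\end{equation}
where the superscript indicates the shifted realization.

{\em Step 2: steering.} Apply steerability to $(R_0,r/4,p)$ to obtain $\ell$ and $K'$. Let $\mathcal E$ be the event that every solution with $e=0$ and $\|z(-\ell)\|\le R_0$ has $\|z(0)\|<r/4$.

Fix a target with $s(-\ell)\in K'$, and a mode $q$. Since $Q$ is irreducible, the steering signal on $[-\ell,0]$ can be changed on a set of arbitrarily small length so that all its jumps have positive rate and it ends in $q$. By (\ref{comp}), the changed signal still realizes $\mathcal E$. So does every signal with the same sequence of modes and nearby jump times. These signals have positive probability, whatever $\nu$ is. Hence
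\[
\Prob(\mathcal E\mid s,\sigma_0)>0\quad\text{on }\{s(-\ell)\in K'\}.
\]
Given the target and $\sigma_0$, the events $\mathcal E$ and $\mathcal F$ are independent, by the Markov property. Also $\mathcal F\cap\{s(-\ell)\in K'\}$ has positive probability, since $\Prob(\mathcal F)+\mu(K')>1$. It follows that $\Prob(\mathcal E\cap\mathcal F)>0$.

{\em Step 3: recurrence.} Let $\theta_*=\min\{\theta_1,r/(8C_\ell R_0)\}$. Once $T$ is given, this number does not involve $\nu$, $\delta$, $\gamma$ or $R$. By ergodicity, a.s.\ there are infinitely many $k$ for which the realization shifted by $kT$ lies in $\mathcal E\cap\mathcal F$. For large $k$ we have $Z_R(kT-\ell)\le R_0$. So for large $k$ of this kind, (\ref{comp}) with $\zeta=0$ gives
\[
Z_R(kT)\le\frac r4+\frac r8+2C_\ell\,\delta e^{-\gamma(kT-\ell)} .
\]
Thus (\ref{entry}) holds at one such $k$ for all solutions simultaneously. By (\ref{trap}) and the first bound of Lemma~\ref{lem-gron}, $Z_R(t)$ decays exponentially a.s. Bounded convergence gives the mean square limit.
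\end{proof}

\begin{remark}
Condition (\ref{avg}) is needed only for steerability. The chain does not have to imitate its average most of the time. It only has to do so once, just before a favorable future. The proof gives no estimate of the waiting time for this, and the transient may be very long.
\end{remark}

Next we prove the converse. The first part uses record times in the manner of Pliss \cite{Pliss}. The second adapts the cone argument of stable manifold theory \cite{Ruelle} to Assumption 1.

\begin{theorem}\label{thm2}
Suppose Assumption 1 holds and $\Lambda(\nu)>0$.
\begin{enumerate}
\item There are $T,r,p>0$ such that a.s., for every $R>0$, the set $\{j:Z_R^0(jT)\ge r/2\}$ has lower density at least $p$. In particular, $\limsup_{t\to\infty}\E[Z_R^0(t)^2]\ge pr^2/4$ for every $R>0$, and the network is not stable. The same holds for the largest error under any Zeno-free rule with $\|e\|\le\min\{\|z\|,\|z\|^2\}$.
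\item Under continuous updating, a.s.\ the initial errors for which $z(t)\to0$ exponentially form a Lebesgue null set.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Choose an admissible $T$ with $\E\ln\|\Phi_0\|<(1+a)\Lambda T$. In both cases $\|e\|\le\|z\|$ and $\|e\|\le\|z\|^{1+a}$. With $H_k'=e^{3MT}(H_k+T)$, Lemma~\ref{lem-gron} gives
\begin{equation}\label{rem}
\|z((k+1)T)-\Phi_kz(kT)\|\le H_k'\|z(kT)\|^{1+a}.
\end{equation}
Put $A_k=\|\Phi(kT,0)\|$, $S_0=0$, and
\[
S_{k+1}=\|\Phi_k\|S_k+4H_k'A_k^{1+a}.
\]
The ratio $S_k/A_k$ is nondecreasing, because $A_{k+1}\le\|\Phi_k\|A_k$. Suppose that $\|z(0)\|=\xi$ and $\xi^aS_j\le A_j/2$. Then for all $k\le j$,
\begin{equation}\label{shadow}
\|z(kT)-\Phi(kT,0)z(0)\|\le\xi^{1+a}S_k\le\xi A_k/2 .
\end{equation}
The second inequality follows from the monotonicity of the ratio. The first follows by induction from (\ref{rem}), since (\ref{shadow}) gives $\|z(kT)\|\le2\xi A_k$.

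For any $w>0$, the numbers $X_k=S_k/A_k^{1+a}$ satisfy $X_{k+1}\le\omega_k(X_k+w)$, where
\[
\omega_k=\Big(\frac{A_k}{A_{k+1}}\Big)^{1+a}\Big(\|\Phi_k\|+\frac{4H_k'}{w}\Big)\ge e^{-3MT}.
\]
The averages of $\ln\omega_k$ converge a.s.\ to
\[
\E\ln\big(\|\Phi_0\|+4H_0'/w\big)-(1+a)\Lambda T .
\]
Fix $w$ so large that this limit is negative, and call it $-2\eta$.

Say that $j$ is a record if $\sum_{k<j}(\ln\omega_k+\eta)$ is no larger than any earlier such sum. The running minimum of these sums is $-\eta j+o(j)$. It decreases only at records, and by at most $3MT$ each time. So the records have lower density at least $p=\eta/(3MT)$. At a record, $\prod_{i=k}^{j-1}\omega_i\le e^{-\eta(j-k)}$ for all $k<j$, and therefore $X_j\le w/(e^\eta-1)$.

Define $r$ by $r^aw/(e^\eta-1)=1/2$. At a record $j$, let $z(0)$ be a top right singular vector of $\Phi(jT,0)$ of length $\xi=r/A_j$. Then $\xi^aS_j=r^aX_jA_j\le A_j/2$, and (\ref{shadow}) gives $\|z(jT)\|\ge r/2$. Since $A_j\to\infty$, we have $\xi\le R$ for large $j$. This proves the density claim. Fatou's lemma, applied to averages over $j$, gives the bound on the second moment.

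2) We use the Oseledets theorem with Lyapunov norms \cite[Secs.~3.4 and 4.3]{Arnold}. Almost surely there are splittings $\R^{mn}=E_k^+\oplus E_k^-$ with $E_k^+\ne\{0\}$ and $\Phi_kE_k^\pm=E_{k+1}^\pm$. There are also norms $|v|_k=\max\{|v^+|_k,|v^-|_k\}$, within a factor $e^{o(k)}$ of $\|v\|$, and constants $\beta_+>\max\{1,\beta_-\}$ such that
\[
|\Phi_kv^+|_{k+1}\ge\beta_+|v^+|_k,\qquad|\Phi_kv^-|_{k+1}\le\beta_-|v^-|_k .
\]
Let $\mathcal W_j$ be the set of initial errors with $\|z(t)\|\le je^{-t/j}$ for all $t\ge0$. Let $\Delta_k$ be the difference at time $kT$ of two distinct solutions starting in $\mathcal W_j$. Assumption 1 gives
\[
\|\Delta_{k+1}-\Phi_k\Delta_k\|\le e^{2MT}j^ae^{-akT/j}H_k\|\Delta_k\| .
\]
As $H_k=o(k)$ a.s., this remainder is $o(1)|\Delta_k|_k$ in the norm $|\cdot|_{k+1}$, uniformly over the pair. So for all $k$ from some $k_0$ on, the inequality $|\Delta_k^+|_k\ge|\Delta_k^-|_k$ passes from $k$ to $k+1$ and forces $\|\Delta_k\|$ to grow exponentially. This is impossible, so $|\Delta_{k_0}^+|_{k_0}<|\Delta_{k_0}^-|_{k_0}$ for every pair.

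The image of $\mathcal W_j$ at time $k_0T$ is thus a Lipschitz graph over a subset of $E_{k_0}^-$, and is a null set. The backward flow is Lipschitz, so $\mathcal W_j$ is null. Taking the union over $j$ completes the proof.
\end{proof}

Together with Lemma~\ref{lem-steer}, the two theorems give the following criterion, for any digraphs and any $\Gamma$.

\begin{corollary}
Under Assumptions 1 and 2, if $\Lambda(\nu)\ne0$, then the network is stable at rate $\nu$ if and only if it is steerable and $\Lambda(\nu)<0$.
\end{corollary}

We now determine the stabilizing rates. Let $\Psi$ and $U$ solve $\dot\Psi=J(s(t))\Psi$ and $\dot U=-B(\sigma_t)U$, both starting from the identity. Define the a.s.\ limits
\[
\chi=\lim_{t\to\infty}\frac{\ln\|\Psi(t)\|}{t},\qquad
\lambda(\nu)=-\lim_{t\to\infty}\frac{\ln\|U(t)\|}{t}.
\]
The first depends only on the node dynamics and $\mu$, and the second only on the linear network. For undirected graphs, let $\lambda_\infty$ be the smallest eigenvalue of $\bar B$.

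\begin{theorem}\label{thm3}
Suppose Assumptions 1 and 2 hold, every $L(q)$ is symmetric, and $\Gamma=I_n$.
\begin{enumerate}
\item If the network is steerable and $\chi<\lambda_\infty$, and in particular if (\ref{avg}) holds, then
\[
\nu_c=\inf\{\nu>0:\lambda(\nu)>\chi\}
\]
is finite. If it is positive, it is the unique root of $\lambda(\nu)=\chi$. If $\chi\le0$, it is zero. The conclusions of Theorem~\ref{thm1} hold for every $\nu>\nu_c$, and those of Theorem~\ref{thm2} hold for every $\nu<\nu_c$. For each $\nu_0>\nu_c$, a single $\theta_*$ serves all $\nu\ge\nu_0$.
\item If the network is not steerable, or if $\chi>\lambda_\infty$, then it is stable at no rate.
\end{enumerate}
Consequently, if $\chi\ne\lambda_\infty$, stability at one rate implies stability at every faster rate.
\end{theorem}
\begin{proof}
Since $\Gamma=I_n$, we have $\Phi(t,0)=U(t)\otimes\Psi(t)$. Hence $\Lambda(\nu)=\chi-\lambda(\nu)$.

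Write $\sigma_t=\tilde\sigma_{\nu t}$, where $\tilde\sigma$ has generator $Q$. Let $h_\tau(\nu)$ be the expectation of the function in Lemma~\ref{lem-mono} for $A(t)=-B(\tilde\sigma_t)$ on $[0,\tau]$. Then $\E\ln\|U(t)\|=h_{\nu t}(\nu)/\nu$. By subadditivity,
\begin{equation}\label{lam}
-\lambda(\nu)=\lim_{\tau\to\infty}\frac{h_\tau(\nu)}{\tau}=\inf_{\tau>0}\frac{h_\tau(\nu)}{\tau}.
\end{equation}
So $\lambda$ is nondecreasing and concave in $\nu^2$, and hence continuous on $(0,\infty)$.

By the ergodic theorem for $\tilde\sigma$, $h_\tau(\infty)/\tau\to-\lambda_\infty$. Since $h_\tau(\nu)\ge h_\tau(\infty)$, we get $\lambda(\nu)\le\lambda_\infty$. The infimum in (\ref{lam}) gives $\lim_{\nu\to\infty}\lambda(\nu)\ge-h_\tau(\infty)/\tau$ for each $\tau$. Thus $\lambda(\nu)\to\lambda_\infty$.

A nondecreasing concave function is strictly increasing as long as it is below its supremum. Therefore, if $\chi<\lambda_\infty$, then $\nu_c$ is finite, $\Lambda(\nu)<0$ for $\nu>\nu_c$, and $\Lambda(\nu)>0$ for $\nu<\nu_c$. By continuity, $\Lambda(\nu_c)=0$ if $\nu_c>0$. Each $B(q)$ is positive semi-definite, so $\lambda\ge0$, and $\chi\le0$ forces $\nu_c=0$. If instead $\chi>\lambda_\infty$, then $\Lambda(\nu)>0$ for all $\nu$. Theorems~\ref{thm1} and \ref{thm2} and Lemma~\ref{lem-steer} now give the claims on stability.

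For $\nu\ge\nu_0>\nu_c$, Lemma~\ref{lem-mono} gives
\begin{align*}
\frac{\E\ln\|\Phi(T,0)\|}{T}&\le\frac{\E\ln\|\Psi(T)\|}{T}+\frac{h_{\nu T}(\nu_0)}{\nu T}\\
&\longrightarrow\chi-\lambda(\nu_0)<0
\end{align*}
as $T\to\infty$, uniformly in $\nu\ge\nu_0$. So one admissible $T$, and hence one $\theta_*$, works in Theorem~\ref{thm1} for all these rates.

Finally, assume (\ref{avg}). The network is steerable by Lemma~\ref{lem-steer}. The QUAD inequality gives $v^\top GJ(y)v\le(\alpha-\beta)v^\top Gv$, so $\chi\le\alpha-\beta$. Testing the matrix inequality on an eigenvector of $\bar B$ gives $\alpha\le\lambda_\infty$. Hence $\chi<\lambda_\infty$.
\end{proof}

\begin{remark}\label{rem-gain}
In the setting of Theorem~\ref{thm3}, suppose that the union of the graphs is connected and some node is pinned in some mode. Then $\lambda_\infty$ is a positive multiple of $c$. Once $\lambda_\infty>L_f$, condition (\ref{avg}) holds with $G=I_n$, $P=I_m$ and $\alpha=\lambda_\infty$. If the target is then an attracting limit cycle, so that $\chi=0$, every switching rate pins the network globally.
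\end{remark}

It remains to apply these results to the three rules and to exclude Zeno behavior.

\begin{proposition}\label{prop}
Under Assumptions 1 and 2, the following hold for every switching signal and every initial state.
\begin{enumerate}
\item For any $\delta_0,\gamma>0$, rule (\ref{ruleA}) produces a $(0,C_1\delta_0,\gamma)$-solution, and $t_{k+1}^i-t_k^i\ge\delta_0e^{-\gamma t_{k+1}^i}/C_2$. Here $C_1$ depends only on the network, and $C_2$ also on $\delta_0$ and a bound for $\|z(0)\|$.
\item If $0<b\kappa\le1$, rule (\ref{ruleB}) gives $\|e\|\le b\kappa\|z\|$ and
\begin{equation}\label{dwell}
t_{k+1}-t_k\ge\ln(1+\kappa)/M .
\end{equation}
\item If $0<b\kappa\le1$, rule (\ref{ruleC}) is Zeno-free and gives $\|e\|\le b\kappa\min\{\|z\|,\|z\|^2\}$.
\end{enumerate}
Hence, in case 1) of Theorem~\ref{thm3}, system (\ref{cds}) converges to $s(t)$ exponentially a.s.\ and in mean square under rule (\ref{ruleA}) for all $\nu>\nu_c$. It does so under rules (\ref{ruleB}) and (\ref{ruleC}) for all $\nu\ge\nu_0>\nu_c$, provided $b\kappa\le\theta_*$. Under rule (\ref{ruleC}), the instability in Theorem~\ref{thm2}, part 1), holds for all $\nu<\nu_c$.
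\end{proposition}
\begin{proof}
1) The bound on $e$ follows from (\ref{meas}) and (\ref{ruleA}), up to any accumulation of events. By Assumption 2, $z$ is bounded on that interval. So $\|\dot x_i\|+\|\dot s\|\le C_2$ by (\ref{err}). This gives the inter-event bound, which rules out accumulation.

2) With common event times, the motion of the target cancels in (\ref{meas}), because $L(q)$ has zero row sums. Thus
\[
e(t)=(B(\sigma_t)\otimes\Gamma)(z(t)-z(t_k)).
\]
Hence $\|e\|\le b\kappa\|z\|$ and $\|\dot z\|\le M\|z\|$. It follows that $\|z(t)-z(t_k)\|\le(e^{M(t-t_k)}-1)\|z(t)\|$, which gives (\ref{dwell}). If $z(t_k)=0$, there are no further events.

3) The bound on $e$ follows in the same way. Also $\|z(t)\|\ge e^{-Mt}\|z(0)\|$. So if $z(0)\ne0$, on each bounded time interval the threshold is at least $\kappa'\|z(t)\|$ for some $\kappa'>0$, and (\ref{dwell}) holds there with $\kappa'$.

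The last statements follow from Theorem~\ref{thm3}.
\end{proof}

\begin{remark}
By the proof of (\ref{dwell}), simultaneous periodic sampling with period at most $\ln(1+\kappa)/M$ also gives $\|e\|\le b\kappa\|z\|$. So a common clock can replace the central monitor in rule (\ref{ruleB}), with one period for all $\nu\ge\nu_0$. In contrast with the second rule of \cite{Han16}, a switch of the topology does not force an event.
\end{remark}

\begin{remark}
The bound on the event frequency of rule (\ref{ruleA}) grows with time. With $\gamma=0$ it is constant, and under the hypotheses of Theorem~\ref{thm1} the ultimate mean square error tends to zero with $\delta_0$. Indeed, let $C_1\delta_0=e^{-\ell}<1$. For large $t$, the solution on $[t-\ell,t]$ is a shifted $(0,1,1)$-solution starting in the ball of radius $R_0$. By stationarity, $\E\|z(t)\|^2\le\E[Z_{R_0}(\ell)^2]$, which vanishes as $\ell\to\infty$.
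\end{remark}

\section{Examples}\label{sec-ex}
In both examples $\Gamma=I_n$, and $f$ is any node map for which Assumptions 1 and 2 hold. The gain $c$ is large enough for Remark~\ref{rem-gain} to apply. Every mode leaves some component unpinned, so every subsystem is unstable when $\chi>0$.

{\em Example 1: a positive critical rate.} Take two nodes, $\epsilon=2$, and two modes, each left at rate $\nu$. In one mode the nodes are linked and neither is pinned. In the other there is no link and node 1 is pinned. One cycle multiplies $U$ by
\[
\frac12\begin{pmatrix}\xi&0\\0&1\end{pmatrix}
\begin{pmatrix}1+\xi'&1-\xi'\\1-\xi'&1+\xi'\end{pmatrix},
\]
where $\xi=e^{-2c\tau}$, $\xi'=e^{-2c\tau'}$, and $\tau,\tau'$ are the sojourn times. This matrix is nonnegative. Its $(2,2)$ entry is at least $1/2$, and its column sums are at most $(1+\xi+\xi')/2$. Since $\E\xi=\E\xi'\le\nu/(2c)$ and a cycle has mean length $2/\nu$,
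\[
\frac{\nu\ln2}{2}-\frac{\nu^2}{2c}\le\lambda(\nu)\le\frac{\nu\ln2}{2}.
\]
For $\chi>0$, Theorem~\ref{thm3} gives
\[
\nu_c\ge\frac{2\chi}{\ln2},\qquad\nu_c=\frac{2\chi}{\ln2}+O(1/c)\quad(c\to\infty).
\]
So no gain compensates for slow switching here, and the limiting critical rate does not depend on $L_f$.

{\em Example 2: the ten-node network of \cite{Han16}.} Let $Q$ be the generator used there divided by $100$. Then $q_{jj}=-1$, and the simulations in \cite{Han16} correspond to $\nu=100$. The unpinned component is $\{6,8,9,10\}$ in topology (a) and $\{1,4,5,7\}$ in topology (d), which are modes 1 and 4. These sets are disjoint, so the kernels of $B(1)$ and $B(4)$ are orthogonal. Let $c\lambda_0$ be the smallest nonzero eigenvalue of the two matrices. Then
\[
\big\|e^{-\tau'B(4)}e^{-\tau B(1)}\big\|\le2e^{-c\lambda_0\min\{\tau,\tau'\}}.
\]
Jumps from mode 1 to mode 4 have frequency $0.65\pi_1\nu$, and $\E\min\{\tau,\tau'\}=1/(2\nu)$. All other factors of $U$ have norm at most one. Hence
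\[
\lambda(\nu)\ge0.65\pi_1\big(c\lambda_0/2-\nu\ln2\big).
\]
As $\lambda$ is nondecreasing, $\lambda(\nu)\ge0.325\pi_1c\lambda_0$ for every $\nu>0$. Therefore $\nu_c=0$ for large $c$. With such a gain, rule (\ref{ruleA}) pins this network however slowly it switches.

For $\chi>0$, this conclusion is out of reach of any argument that yields $\E\|z(t)\|^2\le C\|z(0)\|^2$ for all $t$ under continuous updating, as a quadratic Lyapunov function does. By linearization and Fatou's lemma, such a bound would make $\E\|\Phi(t,0)\|^2$ bounded. But staying in mode 1 gives $\E\|\Phi(t,0)\|^2\ge\pi_1e^{(2\chi-\nu)t}$, which is unbounded for $\nu<2\chi$.

\section{Conclusions}\label{sec-con}
Under Assumptions 1 and 2, and when the transverse exponent is nonzero, global pinning under Markovian switching is decided by the sign of that exponent and by a steering condition that does not involve the chain. For undirected graphs with identity inner coupling and an average network satisfying (\ref{avg}), ``sufficiently fast'' means $\lambda(\nu)>\chi$, and Zeno-free event triggering works in this whole range. The boundary cases $\nu=\nu_c$ and $\chi=\lambda_\infty$ are not decided here, and neither is the length of the transient. Below $\nu_c$, we have not excluded subexponential convergence of individual solutions, and we make no claim about rules (\ref{ruleA}) and (\ref{ruleB}).

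\end{document}
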